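# The Cost of Vacillation in Uniform Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zilles separated behaviourally correct identification from identification in the limit for meta-strategies that learn finite classes of recursive functions from descriptions. We determine how far this separation can be sharpened by bounding the number $n$ of correct hypotheses among which a learner may vacillate. Classically such vacillation adds no power. If every class may have its own hypothesis space, we show that each additional hypothesis adds power, already for classes of at most two functions.

For finite classes in this model, replacing vacillation by convergence takes exactly $\lfloor\log_2 n\rfloor+1$ meta-strategies in the worst case. The best success probability that one convergent probabilistic meta-strategy can guarantee is exactly $2/(2+\lambda(n))$, where $\lambda$ interpolates $\log_2$ linearly between the powers of two. For $n=2^t$, the separation from teams of $t$ convergent meta-strategies requires classes of $2^t$ functions. If the description itself is the hypothesis space, the optimal team size is $n$ and the optimal probability is $1/(1+\frac12+\dots+\frac1n)$.

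# 1 Introduction

In Gold's model of learning [Go67], a strategy reads the values of a recursive function and proposes indices in a numbering, its hypothesis space. Three demands on these hypotheses are common:

- they converge to one correct index (EX);
- eventually they stay among at most $n$ correct indices ($\mathrm{FEX}_n$), or among finitely many ($\mathrm{FEX}_*$);
- eventually they are all correct (BC).

Barzdin and Podnieks [BP73] proved $\mathrm{FEX}_*=\mathrm{EX}$; see also [CS83]. Classical function learning therefore has no hierarchy of vacillation bounds.

In uniform learning, a meta-strategy additionally receives a description of the target class. Zilles [Zi01a] compares inference criteria on descriptions of finite classes, with three choices of hypothesis space: a fixed acceptable numbering, the numbering given by the description, or a numbering chosen freely for each description. With free choice, all descriptions of finite classes are BC-learnable (her Theorem 14). Some sets of such descriptions are not EX-learnable with free choice, although they are BC-learnable in the given numberings (her Theorem 8). She observes that classes of two functions suffice for most of her separations, and asks how small the witnesses can be made.

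We first locate the limits of these two theorems. Theorem 8 remains true with $\mathrm{FEX}_*$ in place of EX, and becomes false with $\mathrm{FEX}_*$ in place of BC. Theorem 14 becomes false for $\mathrm{FEX}_*$. With free hypothesis spaces, the gap between EX and BC contains a strict hierarchy $\mathrm{FEX}_1,\mathrm{FEX}_2,\dots$.

Our main results measure the levels of this hierarchy against EX. We find the exact number of EX-learners needed to replace one $\mathrm{FEX}_n$-learner, and the exact success probability of a probabilistic replacement. One of the resulting separations provably needs exponentially large classes. Section 5.5 collects the values in a table.

Uniform identification of functions goes back to Jantke [Ja79]. The comparison of criteria is continued in [Zi01b, Zi04], and unions of description sets are studied in [Zi02]. Vacillation is known to matter for languages learned from text [Ca99] and for the complexity of function learning [CJS95]. We know of no earlier treatment of it in Zilles's model. The team and probabilistic criteria are those of Smith [Sm82] and Pitt [Pi89]. Our proofs adapt locking sequences [BB75], latest appearance records [GH82], and Kneser's colouring of set systems [Kn55].

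# 2 Preliminaries

## 2.1 Notation

For recursion theory we refer to [Ro87]. We write $f[s]=(f(0),\dots,f(s))$ and $D_n=\{0,\dots,n-1\}$. For a tuple $\sigma$ and $X\subseteq\mathbb N$, the sets $\sigma X^*$ and $\sigma X^\omega$ consist of the finite and the infinite extensions of $\sigma$ by values in $X$. The symbol $\subset$ means proper inclusion. The parameters $n,d,t,k$ are positive integers, and $H_n=\sum_{j=1}^n1/j$.

For real $x\ge1$ define
$$\lambda(x)=m-1+x/2^m,\qquad\text{where } m=\lfloor\log_2x\rfloor .$$
This function is increasing, concave, and linear between consecutive integers. It satisfies $\lambda(1)=0$ and $\lambda(2x)=\lambda(x)+1$. Hence, for positive integers $a,b$,
$$\lambda(a)+\lambda(b)\le 2\lambda(a+b)-2,\quad\text{with equality if }|a-b|\le1. \tag{1}$$

We use three classical results.

- **Hall [Ha35].** Let finitely many sets be given, any $r$ of which have at least $ar$ elements in their union. Then they have pairwise disjoint subsets of size $a$.
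- **Kleitman [Kl66].** Let $2r<x$. A family of subsets of an $x$-element set whose pairwise symmetric differences have size at most $2r$ has at most $\sum_{j\le r}\binom xj$ members.
- **Hoeffding [Ho63].** If $\varepsilon>0$ and $r\le(\frac12-\varepsilon)x$, then $\sum_{j\le r}\binom xj\le 2^xe^{-2\varepsilon^2x}$.

## 2.2 Inductive Inference Criteria

A *strategy* is a total recursive function on nonempty tuples. A *hypothesis space* is a partial recursive numbering $\psi$. By $\mathrm{Lim}(S,f)$ we denote the set of hypotheses that occur infinitely often in $(S(f[s]))_{s\in\mathbb N}$.

**Definition 1** *A strategy $S$ $\mathrm{FEX}_n$-identifies $f$ with respect to $\psi$ if some set of at most $n$ $\psi$-indices of $f$ contains $S(f[s])$ for almost all $s$. For $\mathrm{FEX}_*$ this set need only be finite, and for BC it may be infinite. We put $\mathrm{EX}=\mathrm{FEX}_1$.*

A *probabilistic strategy* also reads one fair random bit with each function value.

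**Definition 2** *A team of $t$ strategies identifies a class under $\mathrm{Team}_t\mathrm{FEX}_d$ if each function of the class is $\mathrm{FEX}_d$-identified by at least one member. A probabilistic strategy identifies a class under $\mathrm{Prob}_p\mathrm{EX}$ if, on each function of the class, it converges to a correct index with probability at least $p$. The hypothesis space does not depend on the random bits.*

Partial strategies would give the same learning power, here and in the uniform models below. At step $s$ one simulates the original strategy for $s$ steps and repeats its latest completed hypothesis. The same delay permits arbitrary use of random bits. In particular, a strategy may start with a finite random choice having rational probabilities.

For a given probabilistic strategy, let $\mu_f(\ell)$ be the probability of convergence to $\ell$ on $f$. We write $\|\mu\|=\sum_\ell\mu(\ell)$. For rational $\rho$, the inequality $\mu_f(\ell)>\rho$ is equivalent to
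$$\exists s\ \exists\text{ rational }\rho'>\rho\ \forall s'\ge s\quad \Pr[\text{hypotheses }s,\dots,s'\text{ all equal }\ell]\ge\rho'. \tag{2}$$
For recursive $f$ this is a $\Sigma_2$ condition, uniformly in all programs involved.

# 3 Uniform Learning

## 3.1 Definitions

We use the framework of [Zi01a]. Let $\tau$ be an acceptable numbering of the unary partial recursive functions. Let $(\varphi^b)_{b\in\mathbb N}$ be an acceptable numbering of all hypothesis spaces. The number $b$ *describes* the *core* $\mathcal R_b$, the set of total functions among $\varphi^b_0,\varphi^b_1,\dots$. We write $J^*$ for the collection of finite classes of recursive functions, and $J^k$ for those with at most $k$ elements.

A *meta-strategy* is a strategy with an additional argument $b$. Fixing this argument gives a strategy $S_b$. Teams of meta-strategies and probabilistic meta-strategies are defined likewise. We call all three *meta-learners*.

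**Definition 3** *Let $I$ be one of our criteria. A set $B\subseteq\mathbb N$ belongs to $\mathrm{suit}(J,I)$ if all its cores belong to $J$ and one meta-learner, given any $b\in B$, identifies $\mathcal R_b$ under $I$ with respect to some hypothesis space. Requiring this space to be $\tau$ defines $\mathrm{suit}_\tau(J,I)$. Requiring it to be $\varphi^b$ defines $\mathrm{suit}_\varphi(J,I)$.*

In the first model, the hypothesis space need not depend computably on $b$. Team members may use separate spaces there, since these can be interleaved. Translating indices gives $\mathrm{suit}_\varphi(J,I)\subseteq\mathrm{suit}_\tau(J,I)\subseteq\mathrm{suit}(J,I)$.

## 3.2 Basic Results

Most of our simulations keep a record of the hypotheses of a given strategy $S$. Start with the list $0,1,2,\dots$, and move each hypothesis to the front when it is output. Let $K_j$ denote the set of the first $j$ entries at the current step.

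**Fact 1** *Suppose $S$ outputs only finitely many different hypotheses on $f$. Put $L=\mathrm{Lim}(S,f)$ and $r=|L|$.*

1. *If $j\le r$, then $K_j\subseteq L$ at almost all steps.*
2. *If $j\ge r$, then $K_j$ converges to a set $K_j^f\supseteq L$.*

Indeed, eventually $L$ occupies the first $r$ places, and only these are permuted.

The next lemma lets us choose counterexamples with the oracle $\emptyset''$.

**Lemma 1** *Suppose an algorithm with oracle $\emptyset''$ computes, for each $b$, a finite set $E_b$ of $\tau$-indices of total functions. Then $\mathcal R_{b_0}=\{\tau_e\mid e\in E_{b_0}\}$ for some $b_0$.*

*Proof.* There is a recursive predicate $P$ such that $e\in E_b$ if and only if $\exists y\,\forall x\,\exists z\,P(b,e,y,x,z)$. Choose a recursive $g$ with
$$\varphi^{g(b)}_{\langle e,y\rangle}(x)=\begin{cases}\tau_e(x)&\text{if }\exists z\,P(b,e,y,x,z),\\ \uparrow&\text{otherwise.}\end{cases}$$
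Then $\mathcal R_{g(b)}=\{\tau_e\mid e\in E_b\}$. By the recursion theorem, $\varphi^{b_0}=\varphi^{g(b_0)}$ for some $b_0$. □

**Definition 4** *A strategy $S$ $d$-serves a class $F$ if*

1. *on each $f\in F$, some tail of its hypothesis sequence has at most $d$ values, and*
2. *the sets $\mathrm{Lim}(S,f)$, $f\in F$, are pairwise disjoint.*

*For $d=*$, read "finitely many" in the first condition. A class $d$-defeats a team if it cannot be divided among the members so that each $d$-serves its share.*

An index cannot be correct for two functions. Thus a class that $d$-defeats a team is not identified by it under $\mathrm{Team}_t\mathrm{FEX}_d$, whatever the hypothesis spaces are.

**Fact 2** *Given programs for a team and for a finite class of total functions, $\emptyset''$ decides whether the class $d$-defeats the team. This includes $d=*$.*

Condition 1 is $\Sigma_2$. If it holds, $\emptyset''$ finds the finite set of all hypotheses on $f$ and tests which occur infinitely often. There are only finitely many divisions to examine.

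# 4 Vacillation: Special Hypothesis Spaces

## 4.1 The Separation of BC and EX

The argument of Barzdin and Podnieks is uniform. We recall it because the later lower bounds show where it stops working.

**Proposition 1** $\mathrm{suit}_\tau(J^*,\mathrm{FEX}_*)=\mathrm{suit}_\tau(J^*,\mathrm{EX})$.

*Proof.* On $f[s]$, collect the hypotheses output so far. Discard each $i$ for which some $\tau_i(x)$, $x\le s$, halts within $s$ steps with a value other than $f(x)$. Output a program, depending only on the remaining set, that runs its members in parallel and returns the first result. This set converges. Its limit contains an index of $f$ and only indices of subfunctions of $f$. □

Consequently $\mathrm{suit}_\varphi(J^*,\mathrm{FEX}_*)\subseteq\mathrm{suit}(J^*,\mathrm{EX})$, so BC cannot be lowered to $\mathrm{FEX}_*$ in Theorem 8 of [Zi01a]. The other side of that theorem can be raised, by a variation of its proof.

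**Theorem 1**

1. $\mathrm{suit}_\varphi(J^*,\mathrm{BC})\setminus\mathrm{suit}(J^*,\mathrm{FEX}_*)\ne\emptyset$.
2. $\{b\mid \mathcal R_b\in J^2\}\notin\mathrm{suit}(J^*,\mathrm{FEX}_*)$.

*Proof.* Let $T$ output the last nonzero value in its input, or $0$ if there is none. From any strategy $S$ we effectively construct a numbering $\psi$.

*Construction of $\psi$.* Start with $\sigma=(0)$. In each stage, let $A$ be the set of hypotheses of $S$ on the initial segments of $\sigma$. Take $|A|+1$ unused positive indices $i$. For $r=0,1,\dots$, extend each of these $\psi_i$ to $\sigma i0^r$, until $S(\sigma i0^r)\notin A$ for one of them. Then *select* this $i$ and replace $\sigma$ by $\sigma i0^r$. Extend all functions with selected indices to $\sigma$, and begin the next stage.

*Case (i). Every stage ends.* The selected indices all compute one total function $f$, and the other functions in $\psi$ are finite. The strategy $T$ BC-identifies $f$ with respect to $\psi$, while $S$ outputs infinitely many different hypotheses on $f$.

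*Case (ii). Some stage does not end.* The total functions in $\psi$ are the $|A|+1$ functions $\sigma i0^\infty$, and $T$ identifies them. Their Lim-sets under $S$ are nonempty subsets of $A$, so two of these sets intersect.

In both cases the core of $\psi$ is finite, is BC-identified by $T$, and contains at most two functions that together $*$-defeat $S$.

*ad 1.* Let $B$ consist of all $b$ such that $\mathcal R_b$ is finite and BC-identified by $T$ with respect to $\varphi^b$. Given a meta-strategy $S$, apply the construction to $S_b$. The recursion theorem yields $b_0$ such that $\varphi^{b_0}$ is the numbering constructed from $S_{b_0}$. Then $b_0\in B$, and $S$ fails on $b_0$.

*ad 2.* By Fact 2, $\emptyset''$ finds for each $b$ a class in $J^2$ that $*$-defeats $S_b$. Apply Lemma 1. □

## 4.2 The Numberings Given by the Descriptions

**Theorem 2**

1. $\mathrm{suit}_\varphi(J^*,\mathrm{FEX}_n)\subseteq\mathrm{suit}_\varphi(J^*,\mathrm{Team}_t\mathrm{FEX}_d)$ *if and only if $n\le td$.*
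2. $\mathrm{suit}_\varphi(J^*,\mathrm{FEX}_n)\subseteq\mathrm{suit}_\varphi(J^*,\mathrm{Prob}_p\mathrm{EX})$ *if and only if $p\le1/H_n$.*

*Singleton cores witness all the non-inclusions.*

*Proof of the inclusions.* Keep the record of the given $\mathrm{FEX}_n$-strategy. Let $L$ be its Lim-set on the target function, and let $r=|L|$.

*ad 1.* Member $i$ outputs $\min K_{(i-1)d+1}$. Choose $i$ with $(i-1)d<r\le id$. By Fact 1, this member eventually outputs only the $r-(i-1)d\le d$ smallest elements of $L$.

*ad 2.* Put $p=1/H_n$. Choose a pair $(j,e)$ with $1\le e\le j\le n$, giving it probability $p/(j(j+1))$ if $j<n$ and $p/n$ if $j=n$. These probabilities sum to $pH_n=1$. Always output the $e$-th smallest element of $K_j$. For each $j\ge r$, at least $r$ choices of $e$ succeed. The success probability is therefore at least
$$rp\Big(\frac1n+\sum_{j=r}^{n-1}\frac1{j(j+1)}\Big)=p.$$

*Proof of the non-inclusions.* Define
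$$C_n=\{b\mid |\mathcal R_b|=1\text{ and }\varphi^b_\ell\text{ is total for some }\ell<n\}.$$
A meta-strategy can compute the initial segments of $\varphi^b_0,\dots,\varphi^b_{n-1}$ in parallel, always outputting an index whose segment grew most recently. Eventually it outputs only indices of total functions. Hence $C_n\in\mathrm{suit}_\varphi(J^1,\mathrm{FEX}_n)$.

*ad 1.* Let $n>td$, and let a team be given. Using the recursion theorem, define $\varphi^b$ as follows. At step $s$, run all members on $b$ and $0^{s+1}$. Choose the least $\ell<n$ outside their $t$ sets $K_d$, and append a zero to $\varphi^b_\ell$.

Some index is chosen infinitely often, so $b\in C_n$ and $\mathcal R_b=\{0^\infty\}$. If a member eventually uses at most $d$ hypotheses, its Lim-set eventually lies in its set $K_d$. The indices in that Lim-set then compute finite functions. Thus every member fails.

*ad 2.* Let a probabilistic meta-strategy be given, and write $\mu$ for its limit distribution on $b$ and $0^\infty$. Start with $A=D_n$. While $j=|A|\ge2$, search for some $\ell\in A$ with $\mu(\ell)>1/(jH_n)$, and remove it.

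By (2), this search can be run with oracle $\emptyset'$. The set $A_b$ of indices never removed is therefore nonempty and uniformly $\Pi_2$, say $\ell\in A_b\iff\forall x\,\exists z\,P(b,\ell,x,z)$. By the recursion theorem, choose $b$ such that $\varphi^b_\ell(x)=0$ if $\exists z\,P(b,\ell,x,z)$, and $\varphi^b_\ell(x)$ is undefined otherwise. Then $b\in C_n$, and the correct indices for $0^\infty$ are exactly those in $A_b$.

If $|A_b|=j\ge2$, each correct index has probability at most $1/(jH_n)$. If $|A_b|=1$, the removed indices have total probability at least $(H_n-1)/H_n$. Either way, the success probability is at most $1/H_n$. □

# 5 Vacillation: General Hypothesis Spaces

A learner cannot run programs in a hypothesis space it does not know, so the proof of Proposition 1 is unavailable. On the other hand, the space may be chosen with full knowledge of the core, and our lower bounds have to allow for this.

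All witnesses in this section come from one family. Call a class *$n$-separated* if its functions take values in $D_n$, and no value is taken infinitely often by two of them. Put
$$B_n^k=\{b\mid \mathcal R_b\in J^k\text{ and }\mathcal R_b\text{ is }n\text{-separated}\}.$$
Then $B_n^k\in\mathrm{suit}(J^k,\mathrm{FEX}_n)$. The meta-strategy outputs the last value read. The hypothesis space interprets $\ell$ as the function of the core, if any, that takes the value $\ell$ infinitely often.

**Lemma 2** *Suppose every team of $t$ strategies is $d$-defeated by an $n$-separated class in $J^k$. Then $B_n^k\notin\mathrm{suit}(J^*,\mathrm{Team}_t\mathrm{FEX}_d)$.*

*Proof.* Let a team of meta-strategies be given. Totality and $n$-separation are decidable with $\emptyset''$. By Fact 2, this oracle finds for each $b$ an $n$-separated class in $J^k$ that defeats the team at $b$. Lemma 1 gives $b_0\in B_n^k$ on which the team fails. □

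## 5.1 The Hierarchy of Vacillation Bounds

Fix strategies $S_1,\dots,S_t$ and a bound $d$. A *node* is a pair $\nu=(\sigma,X)$, where $\sigma$ is a nonempty tuple over $D_n$ and $\emptyset\ne X\subseteq D_n$. We call $X$ its *alphabet*. Its *descendants* are the nodes $(\sigma',X')$ with $\sigma'\in\sigma X^*$ and $X'\subseteq X$. Put
$$M_i(\nu)=\{S_i(\alpha)\mid\alpha\in\sigma X^*\}.$$
Member $i$ is *active* at $\nu$ if $|M_i(\nu)|\le d$. Passing to a descendant can only shrink $M_i$, so active members stay active.

A node is *stable* if all its descendants with the same alphabet have the same active members, and the same sets $M_i$ for these members.

**Lemma 3** *Every node has a stable descendant with the same alphabet. For every stable $\nu=(\sigma,X)$ there is a recursive $f_\nu\in\sigma X^\omega$ such that*

1. *$\mathrm{Lim}(S_i,f_\nu)=M_i(\nu)$ for each active member $i$;*
2. *no inactive member $d$-serves $\{f_\nu\}$.*

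*Proof.* Among the descendants with the same alphabet, first maximize the number of active members. Then minimize the sum of $|M_i|$ over the active members. The resulting node is stable.

Construct $f_\nu$ in infinitely many rounds, by proper extensions over $X$. In each round, make every active member $i$ output each element of $M_i(\nu)$. Also make every inactive member output $d+1$ different hypotheses.

By stability, from any tuple reached, an active member can still be led to each element of $M_i(\nu)$. An inactive member can still be led to more than $d$ hypotheses, and hence to one outside any given set of at most $d$. So all required extensions are found by search. The construction uses only finitely much information about $\nu$, and $f_\nu$ is recursive. □

**Theorem 3** *For every $d$,*
$$\mathrm{suit}(J^2,\mathrm{FEX}_d)\subset\mathrm{suit}(J^2,\mathrm{FEX}_{d+1})\subset\mathrm{suit}(J^2,\mathrm{FEX}_*)\subset\mathrm{suit}(J^2,\mathrm{BC}).$$

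*Proof.* Given one strategy, take a stable node $\nu=(\sigma,D_{d+1})$. If the strategy is inactive, $\{f_\nu\}$ defeats it. Otherwise the $d+1$ functions $\sigma a^\infty$, $a\in D_{d+1}$, have nonempty Lim-sets inside a set of size at most $d$. Two of these functions defeat the strategy.

By Lemma 2, $B_{d+1}^2$ witnesses the first separation. The second follows by applying the first to $d+1$. The third follows from Theorem 1.2, since every set of descriptions of finite cores belongs to $\mathrm{suit}(J^*,\mathrm{BC})$ [Zi01a, Theorem 14]. □

## 5.2 Replacing Vacillation by Teams

Free hypothesis spaces reduce the team size of Theorem 2 exponentially.

**Theorem 4** *If $n\le d(2^t-1)$, then $\mathrm{suit}(J,\mathrm{FEX}_n)\subseteq\mathrm{suit}(J,\mathrm{Team}_t\mathrm{FEX}_d)$ for every collection $J$, including collections of infinite classes.*

*Proof.* Suppose $S_b$ succeeds with respect to $\psi$. The new hypothesis space is indexed by finite sets $A$. Let $\eta_A(x)=y$ if more than half of the computations $\psi_a(x)$, $a\in A$, halt with value $y$.

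Put $n_i=d(2^i-1)$, so that $n_i=2n_{i-1}+d$. Member $i$ keeps the record of $S_b$. It splits $K_{n_i}$ into the set $P$ of its $d-1$ smallest elements and the set $Q$ of the remaining $2n_{i-1}+1$ elements. With $X=K_{n_{i-1}+1}$, it outputs $\{\min(X\cap P)\}$ if $X\cap P\neq\emptyset$, and $Q$ otherwise.

Let $f\in\mathcal R_b$ and $L=\mathrm{Lim}(S_b,f)$. Choose $i$ with $n_{i-1}<|L|\le n_i$. By Fact 1, eventually $P$ and $Q$ are constant and $X\subseteq L$. From then on, member $i$ uses at most $d$ hypotheses. An output $\{\min(X\cap P)\}$ is correct because its element lies in $L$. An output $Q$ is correct because in that case $X$ is a majority of $Q$. □

For convergent team members this simulation is optimal.

**Theorem 5** $\mathrm{suit}(J^*,\mathrm{FEX}_n)\subseteq\mathrm{suit}(J^*,\mathrm{Team}_t\mathrm{EX})$ *if and only if $n<2^t$. For $n\ge2^t$, the set $B_n^{2^t}$ witnesses the non-inclusion.*

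*Proof.* The inclusion is Theorem 4 with $d=1$. By Lemma 2, the rest follows from the next claim.

*Claim.* For every team of $s\ge0$ strategies and every node $(\sigma,X)$ with $|X|\ge2^s$, some $n$-separated class of at most $2^s$ recursive functions in $\sigma X^\omega$ $1$-defeats the team.

For $s=0$, any one such function suffices. For $s>0$, pass to a stable descendant $\nu=(\sigma',X)$. If no member is active, take $\{f_\nu\}$. Otherwise some member $S_i$ is constant on $\sigma'X^*$.

Split $X$ into disjoint sets $X_1,X_2$ of size at least $2^{s-1}$. By induction, there are classes $F_1\subseteq\sigma'X_1^\omega$ and $F_2\subseteq\sigma'X_2^\omega$ as in the claim, each defeating the other $s-1$ members. Their union is $n$-separated. In any successful division of this union, $S_i$ would have to serve one function from $F_1$ and one from $F_2$. This is impossible, since it converges to the same hypothesis on both. □

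## 5.3 The Size of the Cores

A team of $t$ constant strategies identifies all cores in $J^t$, because the hypothesis space can assign one function to each member. So a witness against such teams needs cores with at least $t+1$ functions. At the threshold of Theorem 5 it needs exponentially many.

**Theorem 6** $\mathrm{suit}(J^k,\mathrm{FEX}_{2^t})\subseteq\mathrm{suit}(J^k,\mathrm{Team}_t\mathrm{EX})$ *if and only if $k<2^t$.*

*Proof.* For $k\ge2^t$, use Theorem 5. Now let $|\mathcal R_b|<2^t$, and suppose $S_b$ $\mathrm{FEX}_{2^t}$-identifies $\mathcal R_b$. The sets $L_f=\mathrm{Lim}(S_b,f)$, $f\in\mathcal R_b$, are nonempty and pairwise disjoint.

For $1\le i\le t$, member $i$ outputs the tuple $(K_{2^t},K_{2^{t-1}},\dots,K_{2^i})$. If $|L_f|\le2^i$, this output converges on $f$, and we call its limit the *$i$-label* of $f$. It suffices to give each function one of its labels, using no label twice. This finite assignment then defines a hypothesis space.

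*Claim.* Let $F\subseteq\mathcal R_b$ consist of functions with the same $i$-label. Using labels of levels at most $i$, we can supply all but at most one function of $F$. If $|F|<2^i$, we can supply all of them.

The sets $L_f$, $f\in F$, lie in a common set $K$ of size $2^i$. For $i=1$ this gives $|F|\le2$, and the claim follows.

For $i>1$, call $f$ *large* if $|L_f|>2^{i-1}$. Group the other functions by their $(i-1)$-labels, and call a group *full* if it has $2^{i-1}$ members. Different groups share no label below level $i$. By induction, these labels supply everything except the large functions and at most one function in each full group.

A full group occupies $2^{i-1}$ elements of $K$, and a large function occupies more. Hence at most one function remains, unless there are two full groups. In that case at most two remain, and $|F|=2^i$. The common $i$-label supplies one more function. This proves the claim.

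Every function has a $t$-label, and functions with different $t$-labels share no labels. Apply the claim with $i=t$ to each class of functions with equal $t$-label. □

For larger $n$, the least conceivable core size $t+1$ is enough. The following proof also covers team members that vacillate themselves.

**Theorem 7** *If $n\ge6(t+1)^3\,4^t\,d$, then $B_n^{t+1}\notin\mathrm{suit}(J^*,\mathrm{Team}_t\mathrm{FEX}_d)$.*

*Proof.* Fix a team of $t$ strategies. We construct an $n$-separated class of $t+1$ recursive functions, no two of which are $d$-served by the same member. Lemma 2 then applies.

*Construction.* Put $x_0=2(t+1)^3d$, and start at a stable node with alphabet $D_n$. Suppose the current node is a stable node $\nu=(\sigma,X)$ with $x=|X|\ge x_0$. For each $Y\subseteq X$ with $|Y|\ge x/2$, choose a stable descendant $\nu_Y$ with alphabet $Y$.

*Case (i). Some $\nu_Y$ has more active members than $\nu$.* Move to this node.

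*Case (ii). All $\nu_Y$ have the same active members as $\nu$.* There are at least $2^{x-1}$ sets $Y$. Since $M_i(\nu_Y)\subseteq M_i(\nu)$, the tuple $(M_i(\nu_Y))_{i\text{ active}}$ takes at most $2^{td}$ values. So it is constant on a family $\mathcal Y$ of at least $2^{x-1-td}$ sets.

Put $r=\lfloor xt/(2t+2)\rfloor$. Hoeffding's bound with $\varepsilon=1/(2t+2)$ gives
$$\sum_{j\le r}\binom xj\le2^xe^{-x/(2(t+1)^2)}\le2^xe^{-(t+1)d}<2^{x-1-td}.$$
By Kleitman's theorem, two sets $Y,Z\in\mathcal Y$ have a symmetric difference of size greater than $2r$. Name them so that $|Z\setminus Y|\ge r+1$. Add $f_{\nu_Y}$ to the class, and move to a stable descendant of $\nu_Z$ with alphabet $Z\setminus Y$.

After Case (ii) has occurred $t$ times, add $f_\nu$ for the current node $\nu$ and stop. *End Construction.*

Case (i) occurs at most $t$ times. The current alphabet therefore always has size at least
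$$n\,2^{-t}\Big(\frac t{2t+2}\Big)^t>\frac n{3\cdot4^t}\ge x_0,$$
so the construction can be completed.

Consider a function $f=f_{\nu_Y}$ added in Case (ii), and a function $g$ added later. Almost all values of $f$ lie in $Y$, and almost all values of $g$ lie in $Z\setminus Y$. Thus the class is $n$-separated and has $t+1$ elements.

If member $i$ serves $\{f\}$, it is active at $\nu_Y$ by Lemma 3. The function $g$ was chosen at a descendant of $\nu_Z$, so
$$\emptyset\ne\mathrm{Lim}(S_i,g)\subseteq M_i(\nu_Z)=M_i(\nu_Y)=\mathrm{Lim}(S_i,f).$$
Hence no member serves both $f$ and $g$. □

**Corollary 1** *For $d\le n$, the least $t$ with $\mathrm{suit}(J^k,\mathrm{FEX}_n)\subseteq\mathrm{suit}(J^k,\mathrm{Team}_t\mathrm{FEX}_d)$ is $\Theta(\min\{k,\log(1+n/d)\})$, with absolute constants. For $J^*$ it is $\Theta(\log(1+n/d))$.*

*Proof.* By Theorem 4 and the remark on constant strategies, $\min\{k,\lceil\log_2(1+n/d)\rceil\}$ members suffice. If $t<k$ members suffice, Theorem 7 gives $n/d<6(t+1)^34^t$. For $J^*$, omit $k$ in both arguments. □

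## 5.4 Replacing Vacillation by Randomness

We need a probabilistic counterpart of Lemma 3. For a fixed probabilistic strategy and a node $(\sigma,X)$, define
$$m_{\sigma,X}(\ell)=\inf\{\mu_g(\ell)\mid g\in\sigma X^\omega\}.$$
This is the part of the limit distribution common to all functions in $\sigma X^\omega$.

**Lemma 4** *For every node $(\sigma,X)$ and $\varepsilon>0$, there are $\sigma'\in\sigma X^*$ and a recursive $f\in\sigma'X^\omega$ with $\|\mu_f\|\le\|m_{\sigma',X}\|+\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/3$. For $\beta\in\alpha X^*$, let $P_\ell(\alpha,\beta)$ be the probability that all hypotheses from $\alpha$ through $\beta$ equal $\ell$. The sum $P(\alpha,\beta)=\sum_\ell P_\ell(\alpha,\beta)$ is a rational number computable from $\alpha$ and $\beta$. Extending $\beta$ cannot increase any of these probabilities. Define
$$c(\alpha)=\inf_{\beta\in\alpha X^*}P(\alpha,\beta),\qquad c^*=\sup_{\alpha\in\sigma X^*}c(\alpha).$$

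Choose $\alpha\in\sigma X^*$ with $c(\alpha)>c^*-\delta$. Let $A$ be the finite set of possible hypotheses on $\alpha$. Choose $\sigma'\in\alpha X^*$ with $P(\alpha,\sigma')<c(\alpha)+\delta/|A|$.

Along any $g\in\sigma'X^\omega$, the sum $P(\alpha,\cdot)$ falls by at most $\delta/|A|$ after $\sigma'$. The same is then true of each summand. Hence $\mu_g(\ell)\ge P_\ell(\alpha,\sigma')-\delta/|A|$ for all $\ell\in A$, and
$$\|m_{\sigma',X}\|\ge c(\alpha)-\delta>c^*-2\delta.$$

Fix a rational $\rho$ with $c^*<\rho<c^*+\delta$. Starting from $\beta_0=\sigma'$, search for proper extensions $\beta_{i+1}\in\beta_iX^*$ with $P(\beta_i,\beta_{i+1})<\rho$. They exist because $c(\beta_i)\le c^*$. Their union is a recursive function $f$.

On $f$, the event that the hypotheses are constant from $\beta_i$ on has probability less than $\rho$. These events increase with $i$, and their union is the event of convergence. Thus $\|\mu_f\|\le\rho<\|m_{\sigma',X}\|+3\delta$. □

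**Theorem 8** $\mathrm{suit}(J^*,\mathrm{FEX}_n)\subseteq\mathrm{suit}(J^*,\mathrm{Prob}_p\mathrm{EX})$ *if and only if*
$$p\le\frac2{2+\lambda(n)}.$$
*For every larger $p$, the set $B_n^k$ with $k=\lceil\log_2n\rceil+1$ witnesses the non-inclusion.*

*Proof of the inclusion.* Put $a=2^{\lfloor\log_2n\rfloor+1}$, and define weights
$$w_n=1,\qquad w_j=\frac{\lambda(j+1)-\lambda(j)}2\quad(1\le j<n).$$
Each $aw_j$ is a positive integer, and these integers sum to $N=a(1+\lambda(n)/2)$.

The new meta-strategy chooses uniformly one of the $N$ pairs $(j,e)$ with $1\le e\le aw_j$. It keeps the record of the given strategy $S_b$ and outputs $(j,e,K_n,K_{n-1},\dots,K_j)$.

For $f\in\mathcal R_b$, put $r_f=|\mathrm{Lim}(S_b,f)|$. For $r_f\le j\le n$, call $(K^f_n,\dots,K^f_j)$ the *chain of level $j$* of $f$, and give it weight $w_j$. This chain accounts for $aw_j$ limit hypotheses on $f$, each of probability $1/N$.

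For nonempty $F\subseteq\mathcal R_b$, put $r(F)=\sum_{f\in F}r_f$. Let $V_j(F)$ be the total weight of the distinct chains of levels below $j$ that belong to functions in $F$. If all functions in $F$ have the same chain of level $j$, then $r(F)\le j$, because their Lim-sets are disjoint subsets of one set $K_j^f$.

*Claim.* In this situation,
$$V_j(F)\ge|F|-1+\frac{\lambda(j)-\lambda(r(F))}2 .$$

We use induction on $|F|$. For $|F|=1$ the weights telescope, giving equality. Otherwise, let $h\le j$ be the least level at which all functions in $F$ have the same chain. Then $r_f<r(F)\le h$ for every $f\in F$. So all these functions have chains of level $h-1$, and those chains are not all equal.

We can therefore split $F$ into nonempty sets $F_1,F_2$ that share no chain below level $h$. Induction gives
$$\begin{aligned}V_j(F)&=\frac{\lambda(j)-\lambda(h)}2+V_h(F_1)+V_h(F_2)\\&\ge|F|-2+\frac{\lambda(j)+\lambda(h)-\lambda(r(F_1))-\lambda(r(F_2))}2.\end{aligned}$$
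Now (1) and $\lambda(h)\ge\lambda(r(F))$ prove the claim.

Take any $F\subseteq\mathcal R_b$ and group its functions by their chains of level $n$. Each such chain has weight $1$, and different groups share no chains. By the claim, the chains of $F$ have total weight at least $|F|$. They account for at least $a|F|$ limit hypotheses.

By Hall's theorem, each $f\in\mathcal R_b$ can be given $a$ of its limit hypotheses exclusively. As $\mathcal R_b$ is finite, this assignment defines a hypothesis space. The success probability is at least $a/N=2/(2+\lambda(n))$.

*Proof of the non-inclusion.* We may assume that $p>2/(2+\lambda(n))$ is rational. For a probabilistic strategy and a finite class $F$, put
$$W(F)=\sum_\ell\max_{f\in F}\mu_f(\ell).$$
Each index is correct for at most one function. So identification of $F$ with probability $p$, in any hypothesis space, implies $W(F)\ge p|F|$.

*Claim.* For every probabilistic strategy, some nonempty $n$-separated $F\in J^k$ satisfies $W(F)<p|F|$.

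Assume that some strategy has no such class. Choose $\varepsilon>0$ with $(p-\varepsilon)(2+\lambda(n))>2$.

Form a binary tree of sets with root $D_n$, splitting each set of size $j\ge2$ into parts of sizes $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$. Proceed from the root downwards. At each set $X$, apply Lemma 4 to the alphabet $X$ and the tuple obtained at its parent, using $(0)$ at the root. This gives a tuple $\sigma_X$ and a recursive function $f_X$. Put $m_X=m_{\sigma_X,X}$ and $y_X=\|m_X\|\le1$. Then
$$\|\mu_{f_X}\|\le y_X+\varepsilon,\qquad \mu_{f_Z}\ge m_X\quad\text{for every }Z\text{ at or below }X.$$
Applying the assumption to $\{f_{D_n}\}$ gives $y_{D_n}\ge p-\varepsilon$.

Let $D_n=X_0,X_1,\dots,X_h$ be a path to a leaf, and let $X_i'$ be the sibling of $X_i$. The class
$$F=\{f_{X_1'},\dots,f_{X_h'},f_{X_h}\}$$
is $n$-separated and has $h+1\le k$ elements. Both $\mu_{f_{X_i'}}$ and $\mu_{f_{X_h}}$ dominate $m_{X_{i-1}}$. Therefore, pointwise,
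$$\max_{f\in F}\mu_f\le\mu_{f_{X_h}}+\sum_{i=1}^h\big(\mu_{f_{X_i'}}-m_{X_{i-1}}\big).$$
Summing over all indices and using the assumption, we obtain
$$(p-\varepsilon)(h+1)\le y_{X_h}+\sum_{i=1}^h\big(y_{X_i'}-y_{X_{i-1}}\big). \tag{3}$$

Now choose the path by fair coin tosses. By the equality case of (1) and induction, the expected value of $h$ is $\lambda(n)$. Given $X_{i-1}$, the sets $X_i$ and $X_i'$ have the same distribution. In expectation we may thus replace $X_i'$ by $X_i$ in (3), and the sum telescopes:
$$(p-\varepsilon)(\lambda(n)+1)\le2\,\mathbb E[y_{X_h}]-y_{D_n}\le2-(p-\varepsilon).$$
This contradicts the choice of $\varepsilon$ and proves the claim.

Finally, for rational $\rho$, the condition $W(F)>\rho$ is $\Sigma_2$, since it is witnessed by finitely many conditions of the form (2). Hence $\emptyset''$ can confirm $W(F)<p|F|$ by finding a rational $\rho<p|F|$ with $W(F)\le\rho$.

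Given a probabilistic meta-strategy $S$, this oracle therefore finds for each $b$ a class as in the claim for $S_b$. Lemma 1 yields $b_0\in B_n^k$ on which $S$ fails. □

## 5.5 Summary

For descriptions of finite classes and $d\le n$, the worst-case cost of replacing a $\mathrm{FEX}_n$-meta-strategy is as follows.

| Hypothesis space | Number of EX-learners | Number of $\mathrm{FEX}_d$-learners | Best EX-probability |
|---|---|---|---|
| $\tau$ (the classical collapse) | $1$ | $1$ | $1$ |
| chosen freely | $\lfloor\log_2n\rfloor+1$ | $\Theta(\log(1+n/d))$ | $2/(2+\lambda(n))$ |
| $\varphi^b$ | $n$ | $\lceil n/d\rceil$ | $1/H_n$ |

Singleton cores suffice for the lower bounds in the last row. With free hypothesis spaces, cores of at most two functions separate consecutive vacillation bounds. Separating $\mathrm{FEX}_{2^t}$ from teams of $t$ EX-learners, however, takes core size exactly $2^t$.

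One entry of the table is determined only up to a constant factor. The condition $n\le d(2^t-1)$ of Theorem 4 is necessary when $t=1$ (Theorem 3) and when $d=1$ (Theorem 5). We do not know whether it is necessary when both $t$ and $d$ exceed $1$.

## References

[BB75] Blum, L.; Blum, M. (1975); *Toward a Mathematical Theory of Inductive Inference*, Information and Control 28, 125–155.

[BP73] Barzdin, J.; Podnieks, K. (1973); *The Theory of Inductive Inference*, In: Mathematical Foundations of Computer Science, 9–15 (in Russian).

[Ca99] Case, J. (1999); *The Power of Vacillation in Language Learning*, SIAM Journal on Computing 28, 1941–1969.

[CJS95] Case, J.; Jain, S.; Sharma, A. (1995); *Complexity Issues for Vacillatory Function Identification*, Information and Computation 116, 174–192.

[CS83] Case, J.; Smith, C. (1983); *Comparison of Identification Criteria for Machine Inductive Inference*, Theoretical Computer Science 25, 193–220.

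[GH82] Gurevich, Y.; Harrington, L. (1982); *Trees, Automata, and Games*, In: Proceedings of the 14th ACM Symposium on Theory of Computing, 60–65.

[Go67] Gold, E.M. (1967); *Language Identification in the Limit*, Information and Control 10, 447–474.

[Ha35] Hall, P. (1935); *On Representatives of Subsets*, Journal of the London Mathematical Society 10, 26–30.

[Ho63] Hoeffding, W. (1963); *Probability Inequalities for Sums of Bounded Random Variables*, Journal of the American Statistical Association 58, 13–30.

[Ja79] Jantke, K.P. (1979); *Natural Properties of Strategies Identifying Recursive Functions*, Elektronische Informationsverarbeitung und Kybernetik 15, 487–496.

[Kl66] Kleitman, D.J. (1966); *On a Combinatorial Conjecture of Erdős*, Journal of Combinatorial Theory 1, 209–214.

[Kn55] Kneser, M. (1955); *Aufgabe 360*, Jahresbericht der Deutschen Mathematiker-Vereinigung 58.

[Pi89] Pitt, L. (1989); *Probabilistic Inductive Inference*, Journal of the ACM 36, 383–433.

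[Ro87] Rogers, H. (1987); *Theory of Recursive Functions and Effective Computability*, MIT Press.

[Sm82] Smith, C. (1982); *The Power of Pluralism for Automatic Program Synthesis*, Journal of the ACM 29, 1144–1165.

[Zi01a] Zilles, S. (2001); *Identification Criteria in Uniform Inductive Inference*, Report, Fachbereich Informatik, Universität Kaiserslautern.

[Zi01b] Zilles, S. (2001); *On the Comparison of Inductive Inference Criteria for Uniform Learning of Finite Classes*, In: Algorithmic Learning Theory, Lecture Notes in Artificial Intelligence 2225.

[Zi02] Zilles, S. (2002); *Merging Uniform Inductive Learners*, In: Computational Learning Theory, Lecture Notes in Artificial Intelligence 2375.

[Zi04] Zilles, S. (2004); *Separation of Uniform Learning Classes*, Theoretical Computer Science 313, 229–265.
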